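\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{assumption*}{Assumption}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\id}{id}
\newcommand{\Lbar}{\overline{L^2}(\lambda)}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Hilbert Spaces of Proper Densities and the Limits of Density-Valued Linear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density-valued time series are often modeled in a Bayes Hilbert space, so that linear combinations of densities will again be densities. The usual space contains non-integrable elements even on a compact interval. We determine how far a different inner product can repair this. First, no inner product space of positive probability densities on $[0,1]$ contains all positive histograms if probabilities of intervals are continuous in its norm and its linear operations commute with conditioning on unions of two intervals. Second, under regularity conditions on its eigenfunctions, scores and mean-square continuity, an innovation with covariance eigenvalues $\zeta_k$ lies in some Bayes Hilbert space of probability densities if and only if $\sum_p p^{-3}(\sum_{k<2^p}\sqrt{\zeta_k})^2<\infty$. We give a similar exact criterion for log-densities with a concave modulus of continuity. The Brownian bridge and the H\"older class of exponent $1/2$ both fail. Third, every Bayes Hilbert space that carries Brownian bridge innovations admits a cointegrated AR(1) process, driven by them, that almost surely is not a probability density at any date after the first.
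\end{abstract}

\section{Introduction}\label{intro}

A time series of probability densities must be placed in a linear space before it can be given an autoregressive law of motion, a unit root or a cointegrating relationship. If that space has an inner product, covariance operators and functional principal component analysis (FPCA) become available as well; see \cite{Bosq}.

\cite{CKP} treated densities as elements of $L^2$. \cite{Beare} showed that this leaves no room for a stochastic trend; see \cite{Seo26} for extensions. \cite{Seo17}, later revised as \cite{SB}, turned to the Bayes Hilbert space $B^2(\lambda)$ of \cite{Egozcue} and \cite{Boogaart}, where densities are added by multiplying them and renormalizing. He obtained a Granger--Johansen representation and an estimator of the attractor space. The case made for this space in \citet[Section 2.1]{Seo17} is that, on a compact interval, every linear combination of its elements is a probability density. Non-integrable elements are attributed there to unbounded support.

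It is known, however, that $B^2(\lambda)$ can contain infinite measures \citep{Boogaart}, and compact support does not remove them. The function
\begin{equation}\label{badv}
v(x)=x^{-1/3}-(1-x)^{-1/3}
\end{equation}
is square-integrable on $[0,1]$, yet $\int e^{av}=\infty$ for every $a\neq0$. The natural repair is to keep the linear operations and strengthen the inner product, for instance to a Sobolev inner product of order one. The representation theory survives, but the space becomes smaller. Call the resulting space \emph{proper} if all of its elements are probability densities. We ask how large a proper space can be.

Our first result is that a proper space cannot contain all positive histograms, even if the Bayes operations are given up. Proposition \ref{prophist} rules this out for every inner product space of positive densities in which probabilities of intervals are continuous and the linear operations commute with conditioning on unions of two intervals. Neither completeness nor separability is assumed, and no hypothesis can be dropped.

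Our second result locates the boundary when the Bayes operations are kept. Under Assumption (E) below, an innovation with covariance eigenvalues $\zeta_1\geq\zeta_2\geq\cdots$ lies almost surely in some proper space if and only if
\begin{equation}\label{test}
\sum_{p=1}^\infty \frac1{p^3}\Big(\sum_{k<2^p}\sqrt{\zeta_k}\Big)^2<\infty
\end{equation}
(Proposition \ref{propeig}). For $\zeta_k\asymp k^{-2}(\log\log k)^{-\beta}$ this means $\beta>1$. The Brownian bridge, whose polynomial projection drives the numerical example of \cite{Seo17}, is therefore excluded. Proposition \ref{propmod} gives an exact criterion of the same kind for every concave modulus of continuity.

Our third result draws the consequence for cointegration. Take bounded Gaussian innovations that satisfy Assumption (E) and violate \eqref{test}. In every Bayes Hilbert space that carries them, some AR(1) law of motion meets the I(1) conditions of \cite{Seo17} and almost surely generates no probability density after the first date (Proposition \ref{propar}).

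The closest earlier work concerns reproducing kernel Hilbert spaces (RKHSs). \cite{SU} showed that Hilbert subspaces of $C[0,1]$ have Wiener measure zero. \cite{Steinwart} showed that no RKHS carries the Brownian bridge. He also showed that, for Gaussian processes with uniformly bounded eigenfunctions, the condition for paths to lie in an RKHS of bounded functions is $\sum_k\sqrt{\zeta_k}<\infty$. \cite{SS} showed that such an RKHS can contain the H\"older class of exponent $\alpha$ on an interval if $\alpha>1/2$, but not if $\alpha<1/2$. These results rely on continuous point evaluations, which a proper space need not have. The distinction matters: \eqref{test} is strictly weaker than $\sum_k\sqrt{\zeta_k}<\infty$, and the Brownian bridge does lie in Hilbert spaces of functions with all moments finite (Remarks \ref{rembdd} and \ref{remsub}). We adapt Steinwart's Hilbert--Schmidt argument and the random signs used by Sch\"olpple and Steinwart. The additional ingredients are a trace bound that grows logarithmically with the resolution, and a summation of its consequences over doubly exponential scales.

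The same integrability issue arises in information geometry. \cite{PS} resolve it with Orlicz spaces, \cite{Fukumizu} with RKHSs, and \cite{Newton} by changing the linear operations. Recent work on infinite-dimensional exponential families assumes a finite normalizing constant on a whole Hilbert space \citep{DFG}. We know of no earlier characterization of the classes of log-densities that such a space can contain.

Section \ref{prelim} sets up proper spaces and the trace bound. Section \ref{hist} treats histograms, Section \ref{innov} gives the two criteria, and Section \ref{ar} turns to autoregressions. Two auxiliary lemmas are in the Appendix.

\section{Preliminaries}\label{prelim}

Let $\lambda$ be Lebesgue measure on $K=[0,1]$. We identify functions that agree almost everywhere, write $\|\cdot\|_q$ for the norm of $L^q(\lambda)$, and put $(g,h)=\int gh$. Integrals are over $K$ unless otherwise indicated, and intervals have positive length. The letter $C$ denotes a finite constant that may change from line to line.

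\subsection{Proper Bayes Hilbert spaces}

The map $\clr f=\log f-\int\log f$ identifies $B^2(\lambda)$ with $\Lbar$, the space of square-integrable functions with integral zero. It turns the Bayes operations, perturbation and powering, into addition and scalar multiplication. We work with $\clr$ images throughout. If $\int e^g<\infty$, then $g$ represents the probability density
\[
f_g=e^g\Big/\int e^g .
\]
Otherwise it represents an infinite measure.

By a \emph{Bayes Hilbert space} we mean any linear subspace $H\subset\Lbar$ with a Hilbert norm $\|\cdot\|_H$ for which the inclusion is continuous. It is \emph{proper} if $\int e^g<\infty$ for all $g\in H$.

\begin{remark}
This definition loses no generality. Take any set of positive probability densities that is closed under the Bayes operations, with a Hilbert norm under which convergence implies convergence in measure. For each member $f$, both $f$ and $1/f$ are integrable, so $\clr f\in\Lbar$. The map $\clr$ has a closed graph and is therefore continuous.
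\end{remark}

Properness is tied to the following inequality for a normed space of functions.
\begin{assumption*}[X]
There is $\kappa>0$ such that $\int\exp(|g|/\kappa)\leq2$ whenever $g$ has norm at most one.
\end{assumption*}

\begin{lemma}\label{lemproper}
Let $H$ be a Bayes Hilbert space.
\begin{enumerate}
\item[\upshape(a)] If $H$ is proper, then it satisfies $(\mathrm X)$, and for each $g\in H$ we have $\|f_{g+u}-f_g\|_1=O(\|u\|_H)$ as $u\to0$ in $H$.
\item[\upshape(b)] If the bounded functions in $H$ are dense in $H$, and $\int e^g$ is bounded on some nonempty open subset of $H$, then $H$ is proper.
\item[\upshape(c)] If the bounded functions in $H$ are dense in $H$, and $H$ is not proper, then there are bounded $g_n$ with $\|g_n\|_H\to0$ and $\|f_{g_n}-1\|_1\to2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sets $\{g\in H:\int e^{|g|}\leq n\}$ are convex and symmetric, are closed by Fatou's lemma, and cover $H$. By Baire's theorem one of them contains a closed ball about zero, of radius $\rho$ say. If $\|g\|_H\leq1$ and $0<\theta<1$, Jensen's inequality gives $\int e^{\theta\rho|g|}\leq n^\theta$. Taking $\theta$ small proves (X).

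Now let $0<s=2\kappa\|u\|_H\leq1$. Convexity gives $e^{|u|}-1\leq se^{|u|/s}$, so $\|e^{|u|}-1\|_2\leq\sqrt2\,s$ by (X). Since $\int e^g\geq1$,
\[
\|f_{g+u}-f_g\|_1\leq2\|e^{g+u}-e^g\|_1\leq2\sqrt2\,s\,\|e^g\|_2 .
\]
The last norm is finite because $2g\in H$.

(b) The open set contains a ball with a bounded center. Hence $\int e^u<\infty$ for all $u$ in some ball about zero. Every element of $H$ is the sum of such a $u$ and a bounded function.

(c) By (b), $\int e^g$ is unbounded on every open ball about zero. By density and Fatou's lemma, it is unbounded on the bounded functions in that ball. Choose bounded $g_n\to0$ with $\int e^{g_n}\to\infty$. The set $\{g_n>1\}$ has Lebesgue measure tending to zero, while $f_{g_n}$ gives its complement probability at most $e/\int e^{g_n}\to0$.
\end{proof}

Thus, when bounded functions are dense, properness is also the condition under which convergence in norm implies convergence of the densities in total variation.

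\subsection{A trace inequality}

For $j\geq0$, let $\mathcal I_j$ be the set of dyadic intervals of length $2^{-j}$. For a dyadic interval $I$ with length $|I|$, left half $I^-$ and right half $I^+$, let $h_I=|I|^{-1/2}(\one_{I^-}-\one_{I^+})$ be its Haar function. Let $M_p$ be the orthogonal projection in $L^2(\lambda)$ that averages a function over each interval in $\mathcal I_p$.

\begin{lemma}\label{lemtrace}
Let $V$ be a linear subspace of $L^2(\lambda)$ with an inner product of its own that satisfies $(\mathrm X)$. Completeness is not required. For $e\in L^2(\lambda)$ put
\[
\|e\|_*=\sup\{|(g,e)|:\|g\|_V\leq1\}.
\]
Then $\|e\|_*\leq\sqrt2\,\kappa\|e\|_2$, and for every orthonormal family $(e_k)$ in $L^2(\lambda)$ and every $p\geq0$,
\begin{equation}\label{trace}
\sum_k\|M_pe_k\|_*^2\leq\kappa^2(p+1)^2 .
\end{equation}
In particular,
\begin{equation}\label{haartrace}
\sum_{j<p}\sum_{I\in\mathcal I_j}\|h_I\|_*^2\leq\kappa^2(p+1)^2 .
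\end{equation}
\end{lemma}
\begin{proof}
Let $\|g\|_V\leq1$. Since $x^2/2\leq e^x-1$ for $x\geq0$, we have $\|g\|_2^2\leq2\kappa^2$, which gives the first claim. For $I\in\mathcal I_p$, Jensen's inequality gives
\[
\exp\Big(\frac{2^p}\kappa\int_I|g|\Big)\leq2^p\int_Ie^{|g|/\kappa}\leq2^{p+1}.
\]
Hence $\|2^{p/2}\one_I\|_*\leq2^{-p/2}\kappa(p+1)$.

The map $e\mapsto(\,\cdot\,,M_pe)$ is an operator of finite rank from $L^2(\lambda)$ into the dual of $V$, which is a Hilbert space. Compute its squared Hilbert--Schmidt norm in an orthonormal basis that contains the $2^p$ functions $2^{p/2}\one_I$. The other basis vectors are annihilated by $M_p$, so the result is at most $\kappa^2(p+1)^2$. This proves \eqref{trace}. Finally, $M_ph_I=h_I$ when $I\in\mathcal I_j$ and $j<p$.
\end{proof}

\subsection{Random elements}

Every Bayes Hilbert space $H$ is separable, because the functionals $(\,\cdot\,,e)$ with $e\in\Lbar$ are dense in its dual. Its closed balls are weakly compact, hence closed in $\Lbar$. So $H$ is a Borel set, and a random element of $\Lbar$ that lies in $H$ almost surely is a random element of $H$. In that case we say that $H$ \emph{carries} it.

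We will use Bessel's inequality in vector form. If $Z$ is a square-integrable function from a measure space into a separable Hilbert space, and $(\eta_k)$ are orthonormal real functions on that measure space, then
\begin{equation}\label{bessel}
\sum_k\Big\|\int\eta_kZ\Big\|^2\leq\int\|Z\|^2 .
\end{equation}
This follows by applying the scalar inequality to each coordinate of $Z$.

\section{Linear spaces of histograms}\label{hist}

A \emph{histogram} is a probability density that is constant and positive on each of finitely many intervals partitioning $K$. In this section the linear structure is arbitrary. Let $V$ be a real inner product space, and let $w\mapsto f^w$ be an injective map from $V$ into the almost everywhere positive probability densities on $K$.

\begin{assumption*}[H]\leavevmode
\begin{itemize}
\item[(i)] Every histogram equals $f^w$ for some $w\in V$.
\item[(ii)] For each interval $I$, the map $w\mapsto\int_If^w$ is continuous.
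\item[(iii)] If $J$ is a union of two intervals, the conditional distribution on $J$ under $f^{aw+a'w'}$ is determined by $a$, $a'$ and the conditional distributions on $J$ under $f^w$ and $f^{w'}$.
\end{itemize}
\end{assumption*}

\noindent The two intervals in (iii) may coincide. This condition is a form of the subcompositional coherence familiar from compositional data analysis \citep{Aitchison}, and the Bayes operations satisfy it. It says that discarding part of the support, as one does when trimming earnings data, commutes with taking linear combinations.

\begin{proposition}\label{prophist}
No inner product space $V$ and map $w\mapsto f^w$ satisfy Assumption $(\mathrm H)$.
\end{proposition}
\begin{proof}
Suppose that they do. Assumption (H) is preserved if we replace $f^w$ by $f^{w+w_0}$; for (iii), apply the assumption twice to
\[
aw+a'w'+w_0=a(w+w_0)+a'(w'+w_0)+(1-a-a')w_0 .
\]
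We may therefore assume that $f^0=1$.

\emph{Step 1: log-ratios of heights are linear.} Fix a partition of $K$ into intervals $I_1,\ldots,I_n$ with $n\geq3$. By (iii), the set $W$ of those $w$ for which $f^w$ is constant on every $I_i$ is a linear subspace. For $w\in W$, let $r_{il}(w)$ be the logarithm of the ratio of the heights of $f^w$ on $I_i$ and $I_l$.

The number $r_{il}(w)$ determines, and is determined by, the conditional distribution on $I_i\cup I_l$. Thus $r_{il}(w+w')$ depends only on $r_{il}(w)$ and $r_{il}(w')$. Comparison with $w'=0$ shows that it equals $r_{il}(w)$ whenever $r_{il}(w')=0$.

Given $a,a'\in\mathbb R$, use (i) to choose $w,w'\in W$ with
\[
r_{13}(w)=a,\quad r_{32}(w)=0,\quad r_{13}(w')=0,\quad r_{32}(w')=a'.
\]
Since $r_{12}=r_{13}+r_{32}$, we obtain $r_{12}(w)=a$, $r_{12}(w')=a'$ and $r_{12}(w+w')=a+a'$. The last value is the same for any other $w,w'\in W$ with these values of $r_{12}$, so $r_{12}$ is additive. It is continuous by (ii), hence linear. The same argument applies to every $r_{il}$.

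\emph{Step 2: the exponential inequality.} Let $V_0$ consist of those $w$ for which $f^w$ is a histogram that is constant on $(1/2,1]$, with height $c(w)$ there. Put
\[
Gw(x)=\log\{f^w(x/2)/c(w)\},\qquad x\in K.
\]
Apply Step 1 to common refinements of partitions. It shows that $V_0$ is a linear subspace and that $G$ is a linear bijection from $V_0$ onto the space $\mathcal T$ of all step functions on $K$. Moreover,
\[
\int e^{Gw}=\int_0^{1/2}f^w\Big/\int_{1/2}^1f^w .
\]
By (ii), this is at most $2$ on a ball about zero. On that ball $\int e^{|Gw|}\leq4$, and hence $\int e^{|Gw|/2}\leq2$. Transfer the inner product to $\mathcal T$ by $G$, and write $\|\cdot\|$ for its norm. Then $\mathcal T$ satisfies (X).

\emph{Step 3: a contradiction.} Put $s_u=\one_{[0,u]}$. The sets $U_R=\{u:\|s_u\|\leq R\}$, $R\in\mathbb N$, cover $K$. By Baire's theorem, some $U_R$ is dense in a dyadic interval $I_0$. For large $n$, choose a point of $U_R$ in each interval of $\mathcal I_n$ contained in $I_0$. Let $u_n(x)$ be the point chosen in the interval containing $x$. For dyadic $I\subset I_0$ define
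\[
z_{I,n}=\int_{I_0}h_{I^+}(x)\,s_{u_n(x)}\,\mathrm dx .
\]
This is a finite linear combination of the $s_u$. The functions $h_{I^+}$ are orthonormal, so \eqref{bessel} gives
\begin{equation}\label{budget}
\sum_{I\subset I_0}\|z_{I,n}\|^2\leq R^2 .
\end{equation}
For $x\in I^+$ we have $(s_x,h_I)=|I|^{-1/2}(\sup I-x)$. Hence, as $n\to\infty$,
\[
(z_{I,n},h_I)\to\int_{I^+}h_{I^+}(x)\,(s_x,h_I)\,\mathrm dx=2^{-7/2}|I|>\frac{|I|}{12}.
\]

Choose $p_0\geq1$ with $2^{-p_0}\leq|I_0|$. For $p\geq p_0$, let $\mathcal J_p$ be the set of intervals $I\subset I_0$ that belong to $\mathcal I_j$ for some $p\leq j<2p$. Their lengths sum to $p|I_0|$. For all large $n$, the Cauchy--Schwarz inequality and \eqref{haartrace} give
\[
\frac{p|I_0|}{12}\leq\sum_{I\in\mathcal J_p}\|z_{I,n}\|\,\|h_I\|_*\leq\kappa(2p+1)\Big(\sum_{I\in\mathcal J_p}\|z_{I,n}\|^2\Big)^{1/2}.
\]
Thus $\mathcal J_p$ contributes at least $(|I_0|/36\kappa)^2$ to the sum in \eqref{budget}. The families $\mathcal J_p$ with $p=p_0,2p_0,\ldots,2^{L-1}p_0$ are disjoint. Taking $n$ large enough for all of them yields $L(|I_0|/36\kappa)^2\leq R^2$. This is false for large $L$.
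\end{proof}

For spaces of bounded functions, the last step could be replaced by the logarithmic lower bound for triangular matrices of \cite{KP}. Here that is not enough, because \eqref{trace} permits logarithmic growth. The contradiction comes from adding up the contributions of the resolutions $2^{-p_0},2^{-2p_0},2^{-4p_0},\ldots$.

\begin{remark}\label{remsharp}
None of the hypotheses can be dropped.
\begin{enumerate}
\item[(a)] The proper spaces of Lemma \ref{lemconstruct}, built on the Haar system, satisfy (ii) and (iii). They contain every histogram with dyadic break points.
\item[(b)] Histograms with the operations and inner product of $B^2(\lambda)$ satisfy (i) and (iii).
\item[(c)] The chart of \cite{Newton} satisfies (i) and (ii). It sends $g\in\Lbar$ to $\phi(g+c)$, where $\phi$ is the inverse of $y\mapsto y+\log y$ and $c$ makes the integral equal to one. This map is continuous into $L^1(\lambda)$ because $\phi$ is increasing and Lipschitz.
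\item[(d)] If a norm is accepted in place of an inner product, the Bayes operations and the supremum norm of $\clr f$ satisfy (i)--(iii).
\item[(e)] Single intervals do not suffice in (iii). Let $V$ be the finitely supported real families $(w_u)_{0<u<1}$ with the $\ell^2$ inner product, and let $f^w$ be the histogram whose logarithm jumps by $w_u|w_u|$ at $u$. The total variation of $\log f^w-\log f^{w'}$ is at most $(\|w\|+\|w'\|)\|w-w'\|$. So (i) and (ii) hold, and (iii) holds for single intervals.
\end{enumerate}
\end{remark}

\section{Innovations in proper spaces}\label{innov}

We now return to the Bayes operations. Let $\mathcal S$ be the class of nonnegative sequences $(a_j,j\geq0)$ with
\[
\sum_{p=1}^\infty p^{-3}(a_0+\cdots+a_{p-1})^2<\infty .
\]
This class contains all summable nonnegative sequences, and it is closed under sums, positive multiples and shifts.

\subsection{A criterion in terms of eigenvalues}

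Let $\varepsilon$ be a square-integrable random element of $\Lbar$ with mean zero and a covariance operator of infinite rank. Write its Karhunen--Lo\`eve expansion as
\[
\varepsilon=\sum_{k=1}^\infty\sqrt{\zeta_k}\,\eta_ke_k,\qquad\zeta_1\geq\zeta_2\geq\cdots>0 .
\]
The eigenfunctions $e_k$ are orthonormal in $\Lbar$, and the scores $\eta_k$ are orthonormal random variables.

\begin{assumption*}[E]\leavevmode
\begin{itemize}
\item[(i)] $\sum_{k\leq N}e_k^2\leq CN$ almost everywhere, for all $N$.
\item[(ii)] $\sup_kE\eta_k^4<\infty$.
\item[(iii)] For some $b>0$, $E\|\varepsilon-M_p\varepsilon\|_2^2\leq C2^{-bp}$ for all $p$.
\end{itemize}
\end{assumption*}

\noindent Part (i) holds for uniformly bounded eigenfunctions and for the Haar system ordered by level. Part (ii) is a common moment condition in FPCA and is automatic for Gaussian $\varepsilon$. Part (iii) holds if $\varepsilon$ is mean-square H\"older continuous with any positive exponent. The scores need not be independent.

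\begin{proposition}\label{propeig}\leavevmode
\begin{enumerate}
\item[\upshape(a)] Under $(\mathrm E)$-$(\mathrm i)$, if \eqref{test} holds then some proper Bayes Hilbert space $H$ carries $\varepsilon$, and $E\|\varepsilon\|_H^2<\infty$.
\item[\upshape(b)] Under $(\mathrm E)$-$(\mathrm{ii},\mathrm{iii})$, if \eqref{test} fails then no proper Bayes Hilbert space carries $\varepsilon$. If $\varepsilon$ is also Gaussian, it lies in any given proper space with probability zero.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $a_j=\sum_{2^j\leq k<2^{j+1}}\sqrt{\zeta_k}$. Then \eqref{test} says that $(a_j)\in\mathcal S$.

(a) Let $D_j$ be the orthogonal projection on the span of $e_k$, $2^j\leq k<2^{j+1}$, and put $d_j^2=2^jE\|D_j\varepsilon\|_2^2$. The eigenvalues decrease, so for $j\geq1$,
\[
d_j\leq2^j\sqrt{\zeta_{2^j}}\leq2a_{j-1}.
\]
Hence $(d_j)\in\mathcal S$. By Lemma \ref{lemseq}, $d_j\leq x_jy_j$ with $\sum_jx_j^2<\infty$, $y_j\geq1$ and $\sum_{j<p}y_j^2=O(p^2)$. The space $H$ that Lemma \ref{lemconstruct} associates with $(e_k)$ and $(y_j)$ is proper, and
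\[
E\|\varepsilon\|_H^2=\sum_jd_j^2/y_j^2\leq\sum_jx_j^2<\infty .
\]

(b) Suppose that a proper space $H$ carries $\varepsilon$. By Lemma \ref{lemproper}(a), Lemma \ref{lemtrace} applies to $H$. Choose $R$ so large that the event $\Omega_R=\{\|\varepsilon\|_H\leq R\}$ satisfies $P(\Omega_R^c)\sup_kE\eta_k^4\leq1/4$. The Cauchy--Schwarz inequality then gives $E(\one_{\Omega_R}\eta_k^2)\geq1/2$ for all $k$.

Put $z_k=E(\one_{\Omega_R}\eta_k\varepsilon)\in H$. By \eqref{bessel}, $\sum_k\|z_k\|_H^2\leq R^2$. Also $(z_k,e_k)=\sqrt{\zeta_k}\,E(\one_{\Omega_R}\eta_k^2)$, so
\begin{equation}\label{pairing}
\sqrt{\zeta_k}\leq2\|z_k\|_H\|e_k\|_* .
\end{equation}

Let $\mathcal K=\{k:\zeta_k\geq k^{-4}\}$. Given $p\geq1$, set $q=\lceil4p/b\rceil$. By (E)-(iii),
\[
\sum_{k\in\mathcal K,\,k<2^p}\|e_k-M_qe_k\|_2^2\leq2^{4p}\sum_k\zeta_k\|e_k-M_qe_k\|_2^2=2^{4p}E\|\varepsilon-M_q\varepsilon\|_2^2\leq C .
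\]
Write $e_k=M_qe_k+(e_k-M_qe_k)$ and apply both bounds in Lemma \ref{lemtrace}. This gives
\[
\sum_{k\in\mathcal K,\,k<2^p}\|e_k\|_*^2\leq2\kappa^2(q+1)^2+C=O(p^2).
\]
Define $x_j^2=4\sum\|z_k\|_H^2$ and $y_j^2=\sum\|e_k\|_*^2$, with both sums over $k\in\mathcal K$ such that $2^j\leq k<2^{j+1}$. By \eqref{pairing}, the indices in $\mathcal K$ contribute at most $x_jy_j$ to $a_j$, and $(x_jy_j)\in\mathcal S$ by Lemma \ref{lemseq}. The remaining indices contribute a summable sequence, since $\sqrt{\zeta_k}<k^{-2}$ for them. Thus $(a_j)\in\mathcal S$, and \eqref{test} holds.

The last statement follows because a centered Gaussian law gives each Borel linear subspace probability zero or one \citep{Kallianpur}.
\end{proof}

\begin{example}\label{exbridge}
Let $B$ be a Brownian bridge and let $\varepsilon=B-\int B$. The eigenfunctions are $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, each with eigenvalue $(2\pi k)^{-2}$ \citep{Watson}, and (E) holds with $b=1$. The inner sum in \eqref{test} is of order $p$, so the series diverges. Thus $f_\varepsilon$ is a continuous positive density almost surely, yet it belongs to any given proper space with probability zero.

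Keep these eigenfunctions and Gaussian scores, but let $\zeta_k\asymp k^{-2}(\log\log k)^{-\beta}$ as $k\to\infty$, with $\beta>0$. Assumption (E) still holds. The terms of \eqref{test} are now of order $p^{-1}(\log p)^{-\beta}$, so a proper space carries $\varepsilon$ exactly when $\beta>1$.
\end{example}

\begin{remark}\label{rembdd}
Suppose that $H$ consists of bounded functions. Then $\|g\|_\infty\leq\kappa\|g\|_H$ for some $\kappa$, by the closed graph theorem, and the proof of \eqref{trace} gives the bound $\kappa^2$ for every $p$. Letting $p\to\infty$ and using \eqref{pairing} yields $\sum_k\sqrt{\zeta_k}<\infty$, the condition of \cite{Steinwart}. It fails for every $\beta$ in Example \ref{exbridge}. For $\beta>1$, therefore, proper spaces that carry $\varepsilon$ exist, and all of them contain unbounded densities.
\end{remark}

\subsection{A criterion in terms of the modulus of continuity}

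Let $\omega$ be a continuous, concave and nondecreasing function on $[0,1]$ with $\omega(0)=0<\omega(1)$. Let $C^\omega$ be the Banach space of continuous $g\in\Lbar$ with finite norm
\[
[g]_\omega=\sup_{x\neq y}\frac{|g(x)-g(y)|}{\omega(|x-y|)} .
\]

\begin{proposition}\label{propmod}
Some proper Bayes Hilbert space contains $C^\omega$ if and only if
\begin{equation}\label{testmod}
\sum_{p=1}^\infty\frac1{p^3}\Big(\sum_{j=0}^{p-1}2^{j/2}\omega(2^{-j})\Big)^2<\infty .
\end{equation}
\end{proposition}
\begin{proof}
Suppose that \eqref{testmod} holds. Use Lemma \ref{lemseq} to write $2^{j/2}\omega(2^{-j})\leq x_jy_j$, and apply Lemma \ref{lemconstruct} to the Haar system, for which $D_j=M_{j+1}-M_j$. If $g\in C^\omega$, then
\[
\|D_jg\|_2\leq\|g-M_jg\|_2\leq[g]_\omega\,\omega(2^{-j}).
\]
Hence $\|g\|_H^2\leq[g]_\omega^2\sum_jx_j^2<\infty$.

Conversely, let a proper space $H$ contain $C^\omega$. The closed graph theorem gives $\|g\|_H\leq C[g]_\omega$. We begin with a standard decomposition of concave functions. Let $\bar\omega\leq\omega$ be the piecewise linear interpolant of $\omega$ at the points $2^{-i}$, and let $m_i$ be its slope on $[2^{-i-1},2^{-i}]$. Put $m_{-1}=0$ and $c_i=2^{-i}(m_i-m_{i-1})\geq0$. Integrating $\bar\omega'=\sum_i2^ic_i\one_{(0,2^{-i})}$ gives
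\begin{equation}\label{concave}
\bar\omega(u)=\sum_{i=0}^\infty c_i\min(1,2^iu).
\end{equation}

For dyadic $I$, let $\psi_I(x)=\sin\{2\pi(x-\inf I)/|I|\}\one_I(x)$. This function is Lipschitz with integral zero, so it lies in $C^\omega$. For any choice of signs, the values of $\sum_{I\in\mathcal I_i}\pm\psi_I$ at $x$ and $y$ differ by at most $2\pi\min(1,2^i|x-y|)$. By \eqref{concave},
\[
\Big[\sum_{i<p}c_i\sum_{I\in\mathcal I_i}\pm\psi_I\Big]_\omega\leq2\pi\qquad\text{for all }p .
\]
Average the squared $H$-norm of this function over all choices of signs, and let $p\to\infty$. We find that $\sum_ix_i^2<\infty$, where $x_i^2=c_i^2\sum_{I\in\mathcal I_i}\|\psi_I\|_H^2$.

Put $y_i^2=\sum_{I\in\mathcal I_i}\|h_I\|_*^2$ and $a_i=2^{i/2}c_i$. Since $(\psi_I,h_I)=(2/\pi)|I|^{1/2}$,
\[
\frac2\pi a_i=c_i\sum_{I\in\mathcal I_i}(\psi_I,h_I)\leq x_iy_i .
\]
By \eqref{haartrace} and Lemma \ref{lemseq}, $(a_i)\in\mathcal S$. In particular, the increasing sequence $\sigma_p=\sum_{i<p}a_i$ is $O(p)$.

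Finally, \eqref{concave} gives $2^{j/2}\omega(2^{-j})=\sum_ia_i2^{-|i-j|/2}$. Splitting this sum at $i=2p$,
\[
\sum_{j<p}2^{j/2}\omega(2^{-j})\leq6\sigma_{2p}+3\sum_{i\geq2p}a_i2^{-i/4}\leq6\sigma_{2p}+C .
\]
This implies \eqref{testmod}.
\end{proof}

\noindent For $\omega(u)=u^\alpha$, condition \eqref{testmod} holds exactly when $\alpha>1/2$. If $\omega(u)\asymp u^{1/2}(\log\log(1/u))^{-\beta}$ as $u\to0$, it holds exactly when $\beta>1/2$.

\begin{remark}\label{remsub}
The negative results for histograms, the Brownian bridge and the exponent $1/2$ depend on the exact growth of the exponential function. Fix $0<\gamma<1$ and choose $\beta>1/2$ with $\beta+1/2<1/\gamma$. Define $H$ as in Lemma \ref{lemconstruct}, using the Haar system and $y_j=(j+1)^\beta$. The quantity $2^j\|D_jg\|_2^2$ is bounded in $j$ for step functions and for H\"older functions of exponent $1/2$, and it is bounded in mean for the Brownian bridge. Since $\sum_jy_j^{-2}<\infty$, the space $H$ accommodates all three after centering. Inequality \eqref{lq} gives $\|g\|_q\leq Cq^{\beta+1/2}\|g\|_H$. Hence $\int\exp(|g|^\gamma)<\infty$ for every $g\in H$.
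\end{remark}

\begin{remark}
The inverse of the log quantile density transformation of \cite{PM} also requires $\int e^g<\infty$. Propositions \ref{propeig} and \ref{propmod} therefore apply without change to Hilbert spaces of centered log quantile densities.
\end{remark}

\section{Cointegrated autoregressive processes in $H$}\label{ar}

Let $H$ be a Bayes Hilbert space that carries an iid sequence $(\varepsilon_t,t\in\mathbb Z)$. The Granger--Johansen theory requires only a separable Hilbert space \citep{BSS,BS}, so it applies in $H$. The question is whether the solutions it describes are probability densities.

For nonzero $v\in H$, let $A_v$ be the orthogonal projection in $H$ on the span of $v$, and consider
\begin{equation}\label{arlaw}
g_t=A_vg_{t-1}+\varepsilon_t,\quad t\geq1,\qquad g_0=0 .
\end{equation}
The operator $A_v$ has rank one, and $\id-zA_v$ is invertible except at $z=1$. The derivative $-A_v$ of this pencil maps $\ker(\id-A_v)$ bijectively onto a complement of the range of $\id-A_v$. Thus \eqref{arlaw} satisfies all three parts of Assumption (N) in \cite{Seo17}. Similarly, the law of motion with coefficient $A_v/2$ satisfies his stationarity condition, Assumption (S).

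\begin{proposition}\label{propar}
Suppose that $\varepsilon_t$ is Gaussian, is almost surely a bounded function, and satisfies Assumption $(\mathrm E)$.
\begin{enumerate}
\item[\upshape(a)] If \eqref{test} holds, there is a Bayes Hilbert space $H$ with $E\|\varepsilon_t\|_H^2<\infty$ in which every solution of every autoregression consists of probability densities.
\item[\upshape(b)] If \eqref{test} fails, let $H$ be any Bayes Hilbert space that carries $\varepsilon_t$, and let $H_0$ be the support of its law in $H$. For every $v$ in a dense $G_\delta$ subset of $H_0$, the solution of \eqref{arlaw} is I(1) with attractor space spanned by $v$, and
\[
P\Big(\int e^{g_t}=\infty\text{ for all }t\geq2\Big)=1 .
\]
For the same $v$, the stationary solution with coefficient $A_v/2$ almost surely is not a probability density at any date.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from Proposition \ref{propeig}(a).

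For (b), recall that $H_0$ is the closure of the range of the covariance operator of $\varepsilon_t$ in $H$. It is itself a Bayes Hilbert space that carries $\varepsilon_t$, so it is not proper by Proposition \ref{propeig}(b). The bounded functions in $H_0$ have probability one and are therefore dense in $H_0$. By Lemma \ref{lemproper}(b), each of the closed sets
\[
\Big\{v\in H_0:\int e^{v/l}\leq n\Big\},\qquad l\in\mathbb Z\setminus\{0\},\ n\in\mathbb N,
\]
has empty interior. The complement of their union is a dense $G_\delta$. Take $v$ in this complement. Given $a\neq0$, choose $l$ with $1/l$ between $0$ and $a$. Then $e^{v/l}\leq1+e^{av}$, so $\int e^{av}=\infty$.

The solution of \eqref{arlaw} is
\[
g_t=\xi_{t-1}v+\varepsilon_t,\qquad\xi_t=\|v\|_H^{-2}\sum_{s=1}^t\langle\varepsilon_s,v\rangle_H .
\]
Because $v$ is a nonzero element of $H_0$, $\xi_t$ is a nondegenerate Gaussian random walk. This identifies the attractor space. Almost surely, $\xi_{t-1}\neq0$ and $\varepsilon_t$ is bounded for every $t\geq2$. On that event $\int e^{g_t}=\infty$.

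The stationary solution is $\varepsilon_t+\sum_{k\geq1}2^{-k}A_v\varepsilon_{t-k}$. It is again a bounded function plus a nondegenerate Gaussian multiple of $v$, so the same argument applies.
\end{proof}

\noindent By Example \ref{exbridge}, part (b) applies to Brownian bridge innovations. In $B^2(\lambda)$ itself, the same calculation applies to the direction \eqref{badv} and to any bounded Gaussian innovations with positive definite covariance, however smooth they are.

\begin{remark}
Properness also matters for inference. Suppose that an estimator of the projection $\mathbf P$ on the attractor space satisfies $\|\hat{\mathbf P}-\mathbf P\|=O_p(T^{-1})$ in the operator norm of a proper space $H$. For fixed $\mu,g\in H$, Lemma \ref{lemproper}(a) gives
\[
\|f_{\mu+\hat{\mathbf P}g}-f_{\mu+\mathbf Pg}\|_1=O_p(T^{-1}).
\]
In $B^2(\lambda)$, by Lemma \ref{lemproper}(c), convergence in norm alone does not imply convergence of the corresponding densities in total variation.
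\end{remark}

\section{Concluding remarks}

The Bayes space approach to cointegration can be made to deliver probability densities by a change of inner product. Under Assumption (E), this is possible exactly for the innovations that satisfy \eqref{test}. The obstruction concerns the state space and does not affect every process in it. A random walk with Brownian bridge increments, for example, is a continuous positive density at every date, although no proper Hilbert space carries it. To obtain a linear space of probability densities that contains such processes, one can give up the inner product and use the Banach space theory of \cite{Seo23}, or give up the Bayes operations as in Remark \ref{remsharp}(c).

\section{Appendix}
\subsection{Useful lemmas}

\begin{lemma}\label{lemseq}
A nonnegative sequence $(a_j)$ belongs to $\mathcal S$ if and only if $a_j\leq x_jy_j$ for some nonnegative sequences with
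\[
\sum_jx_j^2<\infty\qquad\text{and}\qquad\sum_{j<p}y_j^2=O(p^2).
\]
In that case one may take $y_j\geq1$.
\end{lemma}
\begin{proof}
Let $B_0=\{0\}$ and $B_m=\{2^{m-1},\ldots,2^m-1\}$ for $m\geq1$. Put $b_m=2^{-m}\sum_{j\in B_m}a_j$. The partial sums of $(a_j)$ increase, so $(a_j)\in\mathcal S$ if and only if the sequence
\[
2^{-m}\sum_{j<2^m}a_j=\sum_{l\leq m}2^{l-m}b_l,\qquad m\geq0,
\]
is square-summable. The right side is at least $b_m$, and it is a convolution of $(b_m)$ with a summable sequence. Hence $(a_j)\in\mathcal S$ if and only if $\sum_mb_m^2<\infty$.

If $x_j$ and $y_j$ exist, the Cauchy--Schwarz inequality gives
\[
b_m^2\leq4^{-m}\sum_{j<2^m}y_j^2\sum_{j\in B_m}x_j^2\leq C\sum_{j\in B_m}x_j^2,
\]
which is summable in $m$. Conversely, for $j\in B_m$ set $y_j^2=1+2^ma_j/b_m$, with $y_j=1$ if $b_m=0$, and set $x_j=a_j/y_j$. Then $\sum_{j\in B_m}y_j^2\leq2^m+4^m$ and $\sum_{j\in B_m}x_j^2\leq b_m^2$.
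\end{proof}

The next proof uses the method of \cite{Trudinger}, which derives exponential integrability from the growth of $L^q$ norms.

\begin{lemma}\label{lemconstruct}
Let $(e_k,k\geq1)$ be orthonormal in $\Lbar$ and satisfy $(\mathrm E)$-$(\mathrm i)$. Let $D_j$ be the orthogonal projection on the span of $e_k$, $2^j\leq k<2^{j+1}$. Let $y_j\geq1$ satisfy $\sum_{j<p}y_j^2=O(p^2)$. Then the functions $g$ in the closed span of $(e_k)$ for which
\[
\|g\|_H^2=\sum_{j=0}^\infty2^jy_j^{-2}\|D_jg\|_2^2<\infty
\]
form a proper Bayes Hilbert space.
\end{lemma}
\begin{proof}
The weights $2^jy_j^{-2}$ are bounded away from zero, so $H$ is a Bayes Hilbert space. Finite linear combinations of the $e_k$ are bounded, and they are dense in $H$.

By (E)-(i) and the Cauchy--Schwarz inequality, $\|D_jg\|_\infty\leq C2^{j/2}\|D_jg\|_2$. For $q\geq2$ it follows that
\[
\|D_jg\|_q\leq\|D_jg\|_\infty^{1-2/q}\|D_jg\|_2^{2/q}\leq C2^{j/2-j/q}\|D_jg\|_2 .
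\]
Summing over $j$, we obtain
\begin{equation}\label{lq}
\|g\|_q\leq C\|g\|_H\Big(\sum_j4^{-j/q}y_j^2\Big)^{1/2},
\end{equation}
with $C$ independent of $q$. Group the indices as $lq\leq j<(l+1)q$. The sum in \eqref{lq} is then at most $C\sum_l4^{-l}(l+1)^2q^2$, so $\|g\|_q\leq Cq\|g\|_H$ for all integers $q\geq1$. Since $q^q\leq e^qq!$,
\[
\int e^{|g|}=1+\sum_{q\geq1}\frac{\|g\|_q^q}{q!}\leq\sum_{q\geq0}\big(Ce\|g\|_H\big)^q .
\]
This is bounded on a small ball about zero. Lemma \ref{lemproper}(b) shows that $H$ is proper.
\end{proof}

\end{document}
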